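\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,tikz}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\II}{\mathbb I}
\newcommand{\CC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\dn}{\,\mathrm d\nu}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\NW}{NW}
\DeclareMathOperator{\SE}{SE}

\begin{document}

\title[$L_1$ non-exchangeability vs.\ concordance]{The exact regions between $L_1$ non-exchangeability and Kendall's tau or Spearman's rho}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu_1(C)$ be the $L_1$ distance between a bivariate copula $C$ and its transpose. We determine all possible pairs $(\tau(C),\mu_1(C))$ and all possible pairs $(\rho(C),\mu_1(C))$. For Spearman's rho the sharp bound on $\mu_1$ has a closed form. For Kendall's tau it is the maximum of an explicit function of one variable, and it is attained by shuffles of $M$. This bound has infinitely many corners, which accumulate from both sides at $\tau=(16\sqrt2-13)/49$. The proof uses a rearrangement of copulas that preserves Kendall's tau, gives the asymmetry a constant sign above the diagonal, and does not decrease its absolute value at any point.
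\end{abstract}

\keywords{Copula; non-exchangeability; Kendall's tau; Spearman's rho; exact region; rearrangement}
\subjclass[2020]{Primary: 62H05; Secondary: 62H20, 60E15, 05A05}

\maketitle

\section{Introduction}

A copula that is close to either of the Fr\'echet--Hoeffding bounds $W$ and $M$ is almost symmetric. The value of a measure of concordance therefore limits how asymmetric a model can be. How strong the limit is depends on the way asymmetry is measured.

We write $\II=[0,1]$, $x_+=\max\{x,0\}$, $\CC$ for the set of bivariate copulas, and $C^t(u,v)=C(v,u)$. Durante, Klement, Sempi and \'Ubeda-Flores \cite{DKSU} proposed the measures of non-exchangeability $\mu_p(C)=\|C-C^t\|_p$, $1\leqslant p\leqslant\infty$. For $p=\infty$, Kokol Bukov\v sek, Ko\v sir, Moj\v skerc and Omladi\v c \cite{KKMO} found the exact relations with five measures of concordance. For Kendall's tau and Spearman's rho they proved the sharp bounds
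\begin{equation}\label{eq:old}
\mu_\infty\leqslant\min\Big\{\tfrac13,\sqrt{\tfrac{1+\tau}4},\sqrt{\tfrac{1-\tau}8}\Big\},\qquad
\mu_\infty\leqslant\min\Big\{\tfrac13,\sqrt[3]{\tfrac{1+\rho}{12}},\sqrt[3]{\tfrac{1-\rho}{36}}\Big\}.
\end{equation}
Since then, the largest value of $\mu_\infty$ has been found for a given diagonal section \cite{KMS} and for a given radial asymmetry \cite{KKMO2}, and the dependence of maximally asymmetric copulas has been studied in \cite{GT}. Many exact regions between measures of concordance are also known, among them the $\tau$--$\rho$ region of Schreyer, Paulin and Trutschnig \cite{SPT} and the regions in \cite{AR,ARS,KLMS}.

The bounds \eqref{eq:old} concern the asymmetry at a single point. Here we find how far they can be improved for the \emph{mean asymmetry}
\[
\mu_1(C)=\int_{\II^2}|C(u,v)-C(v,u)|\,du\,dv .
\]
We know of no earlier determination of a region between $\mu_1$ and $\tau$ or $\rho$. The method of \cite{KKMO} places $C$ between two copulas determined by a point of largest asymmetry, and it does not apply to an integral. Moreover, one has to maximize the convex functional $\mu_1$ over a level set of $\tau$, and these level sets are not convex in general.

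Our main result, Theorem \ref{th:tau}, is that
\[
\{(\tau(C),\mu_1(C)):C\in\CC\}=\{(\tau,\mu):-1\leqslant\tau\leqslant1,\ 0\leqslant\mu\leqslant\Theta(\tau)\},
\]
where $\Theta(\tau)$ is the maximum of an explicit function of one variable. For $\tau\geqslant(9+\sqrt{17})/32$ it equals $\frac14(1-\tau)\sqrt\tau$. On the whole interval it cannot be described by finitely many smooth arcs: it has infinitely many corners on each side of its maximum (Theorem \ref{th:corners}). The result for Spearman's rho is simpler. By Theorem \ref{th:rho}, the exact region is given by
\[
0\leqslant\mu_1\leqslant\tfrac16(1+\rho)-\tfrac13\big(\sqrt[3]{4(1+\rho)}-1\big)_+^3 .
\]

Section 2 is devoted to a rearrangement (Theorem \ref{th:sharp}) that lets us replace $\mu_1$ by a linear functional without changing $\tau$. In Section 3 we recall the theorem of \cite{SPT}, the main outside result that we use. The extremal copulas are introduced in Section 4. Spearman's rho is treated in Section 5, Kendall's tau in Section 6, and the shape of $\Theta$ in Section 7. Section 8 compares the results with \eqref{eq:old}.

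\section{A rearrangement that increases asymmetry}

Let $\nu$ be the doubly stochastic measure of a copula $C$. We denote the coordinates on $\II^2$ by $U$ and $V$ and put $d=U-V$. For $u\leqslant v$ let
\begin{equation}\label{eq:FG}
\begin{split}
F(u,v)&=u-C(u,v)=\nu(U\leqslant u,\ V>v),\\
G(u,v)&=u-C(v,u)=\nu(V\leqslant u,\ U>v).
\end{split}
\end{equation}
By Fubini's theorem, $2\int_{u\leqslant v}G=\int d_+^2\dn$ and $2\int_{u\leqslant v}F=\int(-d)_+^2\dn$. Hence the \emph{signed asymmetry}
\[
S(C)=2\int_{u\leqslant v}\big(C(u,v)-C(v,u)\big)\,du\,dv
\]
equals $\int d\,|d|\dn$. It is continuous and affine in $C$, and $S(C)\leqslant\mu_1(C)$.

We first rearrange permutations. The encoding by labelled Motzkin paths and formula \eqref{eq:inv} below are classical; see \cite{FZ,Bi,CSZ}. Sorting the labels is analogous to polarization of functions \cite{BS}. For a permutation $\pi$ of $\{1,\dots,N\}$ and $0\leqslant i\leqslant j\leqslant N$, let
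\[
F_\pi(i,j)=\#\{a\leqslant i:\pi(a)>j\},\qquad G_\pi=F_{\pi^{-1}},
\]
and let $\inv\pi$ be the number of inversions of $\pi$.

\begin{lemma}\label{lem:perm}
For every permutation $\pi$ there is a permutation $\pi'$ of the same set such that $\inv\pi'=\inv\pi$, $F_{\pi'}\leqslant\min\{F_\pi,G_\pi\}$ and $G_{\pi'}\geqslant\max\{F_\pi,G_\pi\}$.
\end{lemma}

\begin{proof}
The lists $A_j=\{a\leqslant j:\pi(a)>j\}$ and $B_j=\{a\leqslant j:\pi^{-1}(a)>j\}$ have the same size $h_j$. If $\pi^{-1}(j)<j$, then $\pi^{-1}(j)$ leaves the first list at step $j$, and we let $x_j$ be the number of elements of $A_{j-1}$ smaller than it. Otherwise we put $x_j=\infty$. The label $y_j$ is defined in the same way from $\pi(j)$ and $B_{j-1}$. There are four kinds of steps.
\begin{itemize}
\item At a fixed point both labels are infinite and the lists do not change.
\item At an opening step both labels are infinite and $j$ joins both lists.
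\item At a closing step both labels are finite and $j$ joins neither list.
\item At a transit step exactly one label is finite and $j$ joins the list that loses an element.
\end{itemize}
The kinds determine the numbers $h_j$. If we keep the kinds, then any choice of labels that fits them, with finite values in $\{0,\dots,h_{j-1}-1\}$, again comes from a permutation. Indeed, when $a$ leaves the first list at step $j$ we map $a$ to $j$, and when it leaves the second list we map $j$ to $a$.

We have
\begin{equation}\label{eq:inv}
\inv\pi=\sum_jh_j+\sum_{\pi(j)=j}h_j+\sum_{x_j<\infty}x_j+\sum_{y_j<\infty}y_j .
\end{equation}
To see this, let $E=\{a:\pi(a)>a\}$. The difference $\pi(a)-a$ is the number of inversions that start at $a$ minus the number that end at $a$, and an inversion that ends in $E$ starts in $E$. So $\sum_jh_j=\sum_{a\in E}(\pi(a)-a)$ counts the inversions with exactly one end in $E$. The third sum counts those with both ends in $E$, and the fourth those with both ends in $\{a:\pi(a)<a\}$. The remaining inversions start at a fixed point $j$, and there are $h_j$ of them for each such $j$.

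Let $\pi'$ have the same kinds of steps as $\pi$ and the labels
\[
x_j'=\min\{x_j,y_j\},\qquad y_j'=\max\{x_j,y_j\}.
\]
Then $\inv\pi'=\inv\pi$ by \eqref{eq:inv}. For an integer $f$, put $T(x,f)=f-1$ if $x<f$, and $T(x,f)=f$ otherwise. This function is nondecreasing in both arguments. We have $F_\pi(i,i)=G_\pi(i,i)=h_i$ and, for $j>i$,
\[
F_\pi(i,j)=T\big(x_j,F_\pi(i,j-1)\big),\qquad G_\pi(i,j)=T\big(y_j,G_\pi(i,j-1)\big).
\]
The same recursions hold for $\pi'$ with its labels, and the inequalities follow by induction on $j$.
\end{proof}

\begin{theorem}\label{th:sharp}
For every $C\in\CC$ there is $C^\sharp\in\CC$ such that $\tau(C^\sharp)=\tau(C)$ and
\begin{equation}\label{eq:sharp}
\begin{split}
C^\sharp(u,v)&\geqslant\max\{C(u,v),C(v,u)\},\\
C^\sharp(v,u)&\leqslant\min\{C(u,v),C(v,u)\}
\end{split}
\end{equation}
whenever $u\leqslant v$. In particular, $\mu_1(C)\leqslant S(C^\sharp)$.
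\end{theorem}

\begin{proof}
Let $C_\pi$ be the straight shuffle of $M$ with $N$ equal pieces arranged by $\pi$. Then $\tau(C_\pi)=1-4\inv\pi/N^2$ and, for $i\leqslant j$,
\[
NC_\pi\big(\tfrac iN,\tfrac jN\big)=i-F_\pi(i,j),\qquad NC_\pi\big(\tfrac jN,\tfrac iN\big)=i-G_\pi(i,j).
\]
Choose permutations $\pi_N$ of $\{1,\dots,N\}$ with $C_{\pi_N}\to C$ uniformly. (By the Glivenko--Cantelli theorem, the ranks of an independent sample from $C$ almost surely have this property.) Since $\CC$ is compact, a subsequence of the copulas $C_{\pi_N'}$ given by Lemma \ref{lem:perm} converges to a copula $C^\sharp$. The inequalities pass to the limit because copulas are 1-Lipschitz, and $\tau$ is continuous under uniform convergence.
\end{proof}

The diagonal splice constructed in \cite[\S4]{KMS} also satisfies \eqref{eq:sharp}. It depends only on the diagonal section of $C$, however, and so does not preserve Kendall's tau.

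\section{Preliminaries on Kendall's tau and Spearman's rho}

Both $\tau$ and $\rho$ are continuous and are nondecreasing in the pointwise order, and $\int d^2\dn=(1-\rho(C))/6$; see \cite[Ch.~5]{Nels}. The first two properties show that only the upper boundaries of our regions have to be found.

\begin{lemma}\label{lem:fill}
Let $\kappa\in\{\tau,\rho\}$, $C\in\CC$ and $t\in\II$. There is $D\in\CC$ with $\kappa(D)=\kappa(C)$ and $\mu_1(D)=t\mu_1(C)$.
\end{lemma}

\begin{proof}
The copulas $D_x=tC+(1-t)(xM+(1-x)W)$, $x\in\II$, all have mean asymmetry $t\mu_1(C)$. As $D_0\leqslant C\leqslant D_1$, one of them has $\kappa(D_x)=\kappa(C)$.
\end{proof}

For $a>0$ and $0<q\leqslant a^2$ there are a unique integer $n\geqslant1$ and unique numbers $s>r\geqslant0$ with $ns+r=a$ and $ns^2+r^2=q$, namely
\[
n=\Big\lfloor\frac{a^2}q\Big\rfloor,\qquad s=\frac1{n+1}\Big(a+\sqrt{\frac{(n+1)q-a^2}n}\Big),\qquad r=a-ns .
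\]
Borrowing a term from \cite{SPT}, we call the vector $(s,\dots,s,r)$, with $n$ entries $s$, the \emph{prototype} of $(a,q)$. For $m\geqslant0$ let $\chi_m(x)=x^3-(x-m)_+^3$ and
\[
P(a,q)=ns^3+r^3,\qquad P_m(a,q)=n\chi_m(s)+\chi_m(r).
\]
For $q=0$ and $a\geqslant0$ we put $s=r=P=P_m=0$. The functions $s$, $P$ and $P_m$ are continuous, $0\leqslant P_m\leqslant P$, and $P(ta,t^2q)=t^3P(a,q)$. Each entry $x$ of the prototype satisfies $x^2=(s+r)x-sr$. Therefore, where $r>0$,
\begin{equation}\label{eq:dP}
\partial_aP=-3sr,\qquad\partial_qP=\tfrac32(s+r).
\end{equation}
Newton's identity for the sum of cubes gives
\begin{equation}\label{eq:newton}
P(a,q)\geqslant\tfrac12(3aq-a^3),\quad\text{with equality if }q\geqslant a^2/2 .
\end{equation}

In this notation, the inequality of Schreyer, Paulin and Trutschnig \cite[Lemma 3.5 and Theorem 3.6]{SPT} states that every copula $D$ satisfies, for either choice of sign,
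\begin{equation}\label{eq:SPT}
\frac{1\pm\rho(D)}2\geqslant P\Big(1,\frac{1\pm\tau(D)}2\Big).
\end{equation}

We apply it to parts of $\nu$. For $p=(u,v)$ let $\NW(p)=\{U<u,V>v\}$ and $\SE(p)=\{U>u,V<v\}$. For a Borel set $A\subseteq\II^2$ of mass $\nu(A)=a$ let
\[
e_A(p)=\nu(A\cap\NW(p))-\nu(A\cap\SE(p)).
\]
Let $\con A$ and $\dis A$ be one half of the $\nu\otimes\nu$-measure of the concordant and of the discordant pairs in $A\times A$, respectively. Then $\con A+\dis A=a^2/2$ and
\[
e_{\II^2}=d,\qquad\con\II^2=\tfrac14(1+\tau(C)),\qquad\dis\II^2=\tfrac14(1-\tau(C)).
\]
Note that $e_A(p)=\nu(A\cap\{U<u\})-\nu(A\cap\{V<v\})$, so $|e_A|\leqslant a$. If $a>0$, the normalized restriction of $\nu$ to $A$ has continuous margins. Its copula $D$ satisfies $\int_Ae_A^2\dn=a^3(1-\rho(D))/6$ and $\dis A=a^2(1-\tau(D))/4$. We obtain $\int_Ae_A\dn=0$ and, from \eqref{eq:SPT},
\begin{equation}\label{eq:local}
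\tfrac13P(a,2\dis A)\leqslant\int_Ae_A^2\dn\leqslant\tfrac13\big(a^3-P(a,2\con A)\big).
\end{equation}

The next lemma extends \cite[Lemma 4.2]{SPT} and uses the same perturbation.

\begin{lemma}\label{lem:proto}
If nonnegative numbers $s_1,\dots,s_N$ have sum $a>0$ and sum of squares $q$, then $\sum\chi_m(s_i)\geqslant P_m(a,q)$ for every $m\geqslant0$.
\end{lemma}

\begin{proof}
Among the vectors of length $N$ that minimize $\sum\chi_m(s_i)$ under these constraints, choose one with the least sum of cubes. Suppose that it has three entries $x>y\geqslant z>0$. For small $\delta>0$ the polynomial $f(t)=(t-x)(t-y)(t-z)+\delta$ has three distinct positive roots $t_i$. They have the same sum and sum of squares as $x,y,z$, and their sum of cubes is smaller by $3\delta$. Furthermore,
\[
\frac{\partial}{\partial\delta}\sum\chi_m(t_i)=-\sum\frac{\chi_m'(t_i)}{f'(t_i)}\leqslant0,
\]
since the last sum is a second divided difference of the convex function $\chi_m'$. This contradicts our choice. So at most one positive entry is smaller than the largest one, and the vector is the prototype up to order and zeros.
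\end{proof}

\section{Signed asymmetry evaluated at the extremal shuffles}

Let $L\in[\frac12,1]$ and $m=1-L$. We denote by $E_L$ the shuffle of $M$ supported on the increasing segment from $(0,m)$ to $(L,1)$ and the decreasing segment from $(L,m)$ to $(1,0)$. To \emph{flip} a piece of a segment is to replace it by the other diagonal of the square that it spans.

Let $\mathbf s=(s_i)$ be a finite vector of nonnegative numbers. If $\sum s_i=L$, we cut the increasing segment into pieces of masses $s_i$ and flip each of them. This gives a copula $E^-_{L,\mathbf s}$. If $\sum s_i=m$, the same operation on the decreasing segment gives $E^+_{L,\mathbf s}$. See Figure \ref{fig}.

\begin{figure}[h]
\begin{tikzpicture}[scale=3]
\draw (0,0) rectangle (1,1);
\draw[dotted] (0,.25)--(1,.25) (.75,0)--(.75,1);
\draw[very thick] (0,.5)--(.25,.25) (.25,.75)--(.5,.5) (.5,1)--(.75,.75) (.75,.25)--(1,0);
\begin{scope}[xshift=1.25cm]
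\draw (0,0) rectangle (1,1);
\draw[dotted] (0,.25)--(1,.25) (.75,0)--(.75,1);
\draw[very thick] (0,.25)--(.75,1) (.75,.25)--(1,0);
\end{scope}
\begin{scope}[xshift=2.5cm]
\draw (0,0) rectangle (1,1);
\draw[dotted] (0,.25)--(1,.25) (.75,0)--(.75,1);
\draw[very thick] (0,.25)--(.75,1) (.75,.125)--(.875,.25) (.875,0)--(1,.125);
\end{scope}
\end{tikzpicture}
\caption{Supports of copulas $E^-_{L,\mathbf s}$, $E_L$ and $E^+_{L,\mathbf s}$ for $L=\frac34$}\label{fig}
\end{figure}

\begin{proposition}\label{prop:values}
Let $\Phi(L)=\frac13\big(L^3-(2L-1)^3\big)$. Then:
\begin{enumerate}
\item $S(E_L)=\Phi(L)$, $\tau(E_L)=2L^2-1$ and $\rho(E_L)=2L^3-1$;
\item $S(E^-_{L,\mathbf s})=\Phi(L)-\frac13\sum\chi_m(s_i)$ and $\tau(E^-_{L,\mathbf s})=2(L^2-\sum s_i^2)-1$;
\item $S(E^+_{L,\mathbf s})=\Phi(L)-\frac13\sum s_i^3$ and $\tau(E^+_{L,\mathbf s})=2(L^2+\sum s_i^2)-1$.
\end{enumerate}
\end{proposition}

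\begin{proof}
We have $d\geqslant0$ on the decreasing segment of $E_L$ and $d=-m$ on the increasing one. The integrals of $d^2$ over them are, respectively,
\begin{equation}\label{eq:XY}
X_m=\int_0^m(1-2t)^2\,dt,\qquad Y_m=m^2(1-m).
\end{equation}
One checks that $X_m-Y_m=m-3m^2+\frac73m^3=\Phi(L)$ and $X_m+Y_m=\frac13(1-L^3)$. Also, $\con\II^2=L^2/2$. This proves (1).

Flipping a piece of mass $s$ changes $\con\II^2$ by $s^2/2$. If $d=c$ at the center of the piece, then $\int d^2\dn$ over it is $sc^2$ when it is increasing and $sc^2+s^3/3$ when it is decreasing. This proves (3). For (2) we also use that $d|d|=2d_+^2-d^2$, and that $2\int d_+^2\dn=\frac13(s-m)_+^3$ over a decreasing piece with $c=-m$.
\end{proof}

Since $\Phi'(L)=L^2-2(2L-1)^2$, the function $\Phi$ increases strictly on $[\frac12,L_*]$ and decreases strictly on $[L_*,1]$, where $L_*=(4+\sqrt2)/7$. We put
\[
\mu_*=\Phi(L_*)=\frac{9+4\sqrt2}{147}\approx0.0997,\qquad\tau_*=2L_*^2-1=\frac{16\sqrt2-13}{49}\approx0.196 .
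\]
With $z=(1+\tau)/2$ and $L$ ranging over $[\frac12,1]$, define
\begin{align}
\Theta_-(\tau)&=\max\big\{\Phi(L)-\tfrac13P_{1-L}(L,L^2-z):\ z\leqslant L^2\big\},\label{eq:Tm}\\
\Theta_+(\tau)&=\max\big\{\Phi(L)-\tfrac13P(1-L,z-L^2):\ 0\leqslant z-L^2\leqslant(1-L)^2\big\},\label{eq:Tp}
\end{align}
for $\tau\in[-1,1]$ and $\tau\in[-\frac12,1]$, respectively. By Proposition \ref{prop:values}, each of these numbers is the signed asymmetry of one of the above shuffles whose Kendall's tau equals $\tau$. Moreover,
\begin{equation}\label{eq:top}
\Theta_\pm(\tau)\leqslant\mu_*,\quad\text{with equality only for }\tau=\tau_* .
\end{equation}

\section{Spearman's rho and mean asymmetry}

With $F$ and $G$ as in \eqref{eq:FG}, let $X=2\int_{u\leqslant v}\max\{F,G\}$ and $Y=2\int_{u\leqslant v}\min\{F,G\}$. Then
\[
X-Y=\mu_1(C),\qquad X+Y=\tfrac16(1-\rho(C)).
\]

\begin{lemma}\label{lem:rho}
If $0<m\leqslant\frac12$ and $\lambda=(1-2m)^2/(2m-3m^2)$, then every copula satisfies $X-\lambda Y\leqslant X_m-\lambda Y_m$.
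\end{lemma}

\begin{proof}
Let $h(w)=w-C(w,w)$ and $k=\max h$, and let $\ell(t)$ be the Lebesgue measure of $\{h>t\}$. Since $h(w)\leqslant\min\{w,1-w\}$, we have $k\leqslant\frac12$ and $\ell(t)\leqslant1-2t$ for $0\leqslant t\leqslant k$. For $u\leqslant w\leqslant v$, both $F(u,v)$ and $G(u,v)$ lie between $h(w)-(v-u)$ and $h(w)$. (These are the familiar bounds for a given diagonal section; see \cite[Theorem 2.6]{KMS}.)

The upper bound shows that $\max\{F,G\}>t$ at $(u,v)$ only if $h(u)>t$ and $h(v)>t$. Hence $X\leqslant\int_0^k\ell^2$.

Now take $t,y>0$ with $t+y<k$. If $u\in\{h>t+y\}+[-y,0]$, then $[u,u+y]\subseteq\II$, and the lower bound gives $\min\{F,G\}>t$ at $(u,u+y)$. These $u$ form a set of measure at least $\ell(t+y)+y$. Integrating over $t$ and $y$ gives $Y\geqslant\int_0^k(2t\ell(t)+t^2)\,dt$. Thus
\[
X-\lambda Y\leqslant\int_0^k\big(\ell^2-\lambda(2t\ell+t^2)\big)\,dt .
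\]
The integrand is convex in $\ell$ and nonpositive at $\ell=0$, so it is at most the positive part of $(1-2t)^2-\lambda(2t-3t^2)$. The quotient $(2t-3t^2)/(1-2t)^2$ equals $2x+x^2$ with $x=t/(1-2t)$, so it increases on $(0,\frac12)$. The positive part is therefore nonzero exactly for $t<m$, and its integral is $X_m-\lambda Y_m$.
\end{proof}

\begin{theorem}\label{th:rho}
A copula $C$ with $\rho(C)=\rho$ and $\mu_1(C)=\mu$ exists if and only if $-1\leqslant\rho\leqslant1$ and
\[
0\leqslant\mu\leqslant\tfrac16(1+\rho)-\tfrac13\big(\sqrt[3]{4(1+\rho)}-1\big)_+^3 .
\]
\end{theorem}

\begin{proof}
If $\rho=1$, then $C=M$. If $-\frac34\leqslant\rho<1$, write $\rho=2L^3-1$ and $m=1-L\in(0,\frac12]$. Then $X+Y=X_m+Y_m$, and Lemma \ref{lem:rho} yields $Y\geqslant Y_m$. Hence $\mu_1(C)\leqslant X_m-Y_m=\Phi(L)$. This is the stated bound, and $E_L$ attains it.

If $\rho\leqslant-\frac34$, the lemma with $m=\frac12$ gives $X\leqslant\frac16$, that is, $\mu_1(C)\leqslant\frac16(1+\rho)$. Convex combinations of $W$ and $E_{1/2}$ attain this bound. Lemma \ref{lem:fill} provides all smaller values of $\mu$.
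\end{proof}

\section{Kendall's tau and mean asymmetry}

We compare an arbitrary copula first with a shuffle whose Kendall's tau is at least as large, and then with one whose Kendall's tau is at most as large.

\begin{lemma}\label{lem:plus}
For every $C\in\CC$ there is $\tau'\geqslant\tau(C)$ with $S(C)\leqslant\Theta_+(\tau')$.
\end{lemma}

\begin{proof}
Let $m=\inf\{x\geqslant0:\nu(d>\frac{12}5x)\leqslant x\}$, so that
\[
\nu(d>\tfrac{12}5m)\leqslant m\leqslant\nu(d\geqslant\tfrac{12}5m).
\]
If $m=0$, then $S(C)\leqslant0=\Theta_+(1)$. Otherwise $0<m\leqslant\frac5{12}$. As $\nu$ has no atoms, there is a Borel set $K$ of mass $m$ with $\{d>\frac{12}5m\}\subseteq K\subseteq\{d\geqslant\frac{12}5m\}$. Let $B$ be its complement.

For $p\in K$ we have $\SE(p)\subseteq K$, so $e_B(p)=\nu(B\cap\NW(p))$. Write this number as $1-m-\sigma(p)$, where $\sigma\geqslant0$, and put $\Sigma=\int_K\sigma\dn$. Since $d=e_B+e_K$,
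\[
\int_Kd\dn=m(1-m)-\Sigma ,
\]
and this is the measure of the discordant pairs in $K\times B$.

Write $\dis K=\alpha m^2$ with $\alpha\in[0,\frac12]$, and let $\beta=\frac13(1-P(1,1-2\alpha))\in[0,\frac13]$. Define
\[
f(x)=x(1-x)(1-2x)+\beta x^3,\qquad g(x)=x(1-x)+\alpha x^2 .
\]
Counting the discordant pairs that meet $K$, we obtain
\begin{equation}\label{eq:g}
0\leqslant g(m)-\Sigma\leqslant\tfrac14(1-\tau(C)).
\end{equation}

On $K$ we have $d\geqslant\frac{12}5m$ and $d+\sigma=1-m+e_K\geqslant1-2m$. Hence, by \eqref{eq:local},
\[
\int_Kd^2\dn=\int_K\big((d+\sigma)^2-\sigma(2d+\sigma)\big)\dn\leqslant m(1-m)^2+\beta m^3-(1+\tfrac25m)\Sigma .
\]
On $B$ we have $d\leqslant\frac{12}5m<(1+\sqrt2)m$, which implies $d|d|\leqslant2md+m^2$. As $\int_Bd\dn=-\int_Kd\dn$, it follows that $\int_Bd|d|\dn\leqslant2m\Sigma-m^2(1-m)$. Adding the two estimates gives
\begin{equation}\label{eq:f}
S(C)\leqslant f(m)-(1-\tfrac85m)\Sigma .
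\end{equation}

By \eqref{eq:g} there is $x\in[0,m]$ with $g(x)=g(m)-\Sigma$. We claim that
\[
f(m)-f(x)\leqslant(1-\tfrac85m)\big(g(m)-g(x)\big).
\]
After cancelling $m-x$ and using $\alpha\geqslant0$ and $\beta\leqslant\frac13$, it suffices to show that
\[
(1-\tfrac85m)(1-m-x)-1+3(m+x)-\tfrac73(m^2+mx+x^2)\geqslant0 .
\]
This expression is concave in $x$. Its values at $x=0$ and $x=m$ are $\frac25m-\frac{11}{15}m^2$ and $\frac{12}5m-\frac{19}5m^2$, and both are positive for $0<m\leqslant\frac5{12}$. The claim follows, and \eqref{eq:f} gives $S(C)\leqslant f(x)$.

Finally, let $\tau'=1-4g(x)$. Then $\tau'\geqslant\tau(C)$ by \eqref{eq:g}. The choice $L=1-x$ in the definition of $\Theta_+(\tau')$ has $z-L^2=(1-2\alpha)x^2$. It is therefore admissible, and it gives the value $f(x)$.
\end{proof}

The other comparison takes two steps. The first reduces it to a problem about functions of one variable. For $0\leqslant j\leqslant L^2/2$ let
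\[
R(L,j)=\Phi(L)-\tfrac13P(L,L^2-2j).
\]
In the next two lemmas we always write $k=1-L$ and $\eps=2L-1$.

\begin{lemma}\label{lem:reduce}
For every $C\in\CC$ there are $L\in[\frac12,1]$, $j\in[0,L^2/2]$ and a measurable function $\sigma:[0,k]\to[0,\eps]$ such that $j+\int_0^k\sigma\leqslant\frac14(1+\tau(C))$ and
\begin{equation}\label{eq:reduce}
S(C)\leqslant R(L,j)+\int_0^k\Big(\sigma(1-3\eps+\sigma-6x)-2\big(\sigma(L-\sigma)-j\big)_+\Big)dx,
\end{equation}
where $\sigma$ stands for its value at $x$.
\end{lemma}

\begin{proof}
We may replace $C$ by a maximizer of $S$ on the compact set $\{D\in\CC:D\leqslant C\}$. Let $K$ be the part of the support of $\nu$ in $\{d>0\}$, and let $B=\{d\leqslant0\}$.

The set $K$ contains no concordant pair. Otherwise there are sets $A,A'\subseteq\{d>0\}$ of positive mass such that $u<u'$ and $v<v'$ for all $(u,v)\in A$ and $(u',v')\in A'$. Take equal small masses from these sets, couple them independently, and replace each pair of points by $(u,v')$ and $(u',v)$. This produces a smaller copula. For each pair, the sum of the two values of $d|d|$ changes by
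\[
2\int_u^{u'}\!\!\int_v^{v'}\operatorname{sgn}(x-y)\,dy\,dx ,
\]
which is positive because the center of the rectangle lies below the diagonal. This contradicts maximality.

Put $L=\nu(B)$, so that $\nu(K)=k$, and $j=\con B$. For $p=(u,v)\in K$ let
\[
x(p)=\nu(K\cap\{V>v\}),\qquad A_p=B\cap\NW(p),\qquad N_p=B\setminus A_p .
\]
The map $x$ carries the restriction of $\nu$ to $K$ onto Lebesgue measure on $[0,k]$, and $e_K=2x-k$ on $K$. Since $\SE(p)$ misses $B$, the set $N_p$ consists, up to a null set, of the points of $B$ concordant with $p$. If $x(p)<x(p')$, then $v'<v$ and $u'\geqslant u$, so $A_p\subseteq A_{p'}$. Hence there is a nonincreasing function $\sigma\geqslant0$ whose value at $x(p)$ is $\nu(N_p)$ for almost all $p\in K$. We have $\con\II^2=j+\int_0^k\sigma$ and, almost everywhere on $K$,
\begin{equation}\label{eq:dK}
d=e_K+e_B=\eps+2x-\sigma .
\end{equation}
If $k>0$, we let $x\to0$ and use $d>0$ to obtain $\sigma\leqslant\eps$. In particular, $L\geqslant\frac12$.

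On $B$ we have $d=e_B-g$, where $g=\int_K\mathbf 1_{A_p}\dn(p)$. Since the sets $A_p$ are nested,
\[
\int_Bg^2\dn=\int_0^k2(k-x)(L-\sigma)\,dx .
\]
No point of $N_p$ lies to the northwest of a point of $A_p$. Therefore $-\int_{A_p}e_B\dn=-\int_{A_p}e_{N_p}\dn$ is the measure of the discordant pairs in $A_p\times N_p$. This product has measure $\sigma(L-\sigma)$, and its concordant pairs have measure at most $j$. Integrating over $p\in K$ gives
\[
-\int_Be_B\,g\dn\geqslant\int_0^k\big(\sigma(L-\sigma)-j\big)_+\,dx .
\]
Also, $\int_Be_B^2\dn\geqslant\frac13P(L,L^2-2j)$ by \eqref{eq:local}. We insert these three relations and \eqref{eq:dK} into
\[
S(C)=\int_Kd^2\dn-\int_B(e_B-g)^2\dn .
\]
As $\int_0^k\big((\eps+2x)^2-2(k-x)L\big)dx=X_k-Y_k=\Phi(L)$ and $2k=1-\eps$, the result is \eqref{eq:reduce}.
\end{proof}

In the second step we remove $\sigma$ and spend the concordance $\int\sigma$ on enlarging one flipped piece.

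\begin{lemma}\label{lem:minus}
For every $C\in\CC$ there is $\tau'\leqslant\tau(C)$ with $S(C)\leqslant\Theta_-(\tau')$.
\end{lemma}

\begin{proof}
Let $H$ be the right-hand side of \eqref{eq:reduce} and let $\Sigma=\int_0^k\sigma$. We show, for arbitrary $L$, $j$ and $\sigma$ in the ranges of Lemma \ref{lem:reduce}, that
\[
H\leqslant\max\{\Theta_-(\tau'):-1\leqslant\tau'\leqslant4(j+\Sigma)-1\}.
\]
The maximum exists by \eqref{eq:Tm} and compactness. Since $H$ is continuous in $j$, we may assume that $j<L^2/2$. If $\Sigma=0$, then $H=R(L,j)\leqslant\Theta_-(4j-1)$. So we assume that $\Sigma>0$, and hence $\eps>0$.

If $\sigma\leqslant\theta$ for a constant $\theta$, then $\int_0^kx\sigma\,dx\geqslant\Sigma^2/(2\theta)$, and therefore
\begin{equation}\label{eq:goal}
\Sigma\leqslant\theta k,\qquad H\leqslant R(L,j)+(1-3\eps+\theta)\Sigma-\frac{3\Sigma^2}\theta .
\end{equation}
In particular, \eqref{eq:goal} holds with $\theta=\eps$.

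Let $\mathbf s=(s,\dots,s,r,0)$ be the prototype of $(L,L^2-2j)$ with a zero appended. We claim that, after changing $L$, $j$ and $\Sigma$ if necessary but keeping $j+\Sigma$ and the number $H$, there is an entry $s_0$ of $\mathbf s$ such that
\begin{equation}\label{eq:claim}
y:=L-s_0\in(0,2\eps]\quad\text{and \eqref{eq:goal} holds with }\theta=\min\{y,\eps\}.
\end{equation}
We consider four cases.

Case 1: $\eps\geqslant\frac13$. Here $\eps\leqslant L\leqslant2\eps$, and we take $s_0=0$.

Case 2: $\eps<\frac13$ and $\eps\leqslant L-s\leqslant2\eps$. We take $s_0=s$.

Case 3: $\eps<\frac13$ and $L-s>2\eps$. In \eqref{eq:goal} with $\theta=\eps$ we increase $\eps$, and with it $L=(1+\eps)/2$, keeping $j$ and $\Sigma$ fixed. At $\eps=\frac13$ we would have $L-s<2\eps$, so we reach $L-s=2\eps$ earlier, and we stop at the first such point. The product $\eps k=\eps(1-\eps)/2$ increases on the way. By \eqref{eq:dP}, except at finitely many points, the derivative of the bound on $H$ with respect to $\eps$ is
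\[
\tfrac12(L-s)(L-r)-\eps^2-2\Sigma+\frac{3\Sigma^2}{\eps^2}\geqslant2\eps^2-\eps^2-\tfrac13\eps^2>0 .
\]
So \eqref{eq:goal} remains true, and at the end we take $s_0=s$.

Case 4: $\eps<\frac13$ and $L-s<\eps$. Here $\eps<L/2$, so the prototype is $(s,r)$ with $r=L-s<\eps$ and $j=r(L-r)$. By the intermediate value theorem there is $\theta\in[r,\eps]$ with
\[
\theta(L-\theta)-j=\int_0^k(\sigma-\theta)_+\,dx ,
\]
and $\theta>0$ because $\Sigma>0$. Call the common value $\delta$. We first replace $j$ by $j'=\theta(L-\theta)$. By \eqref{eq:newton}, $R(L,j)=Lj-\eps^3/3$ for $j\leqslant L^2/4$, so $R$ increases by $L\delta$. The integrand in \eqref{eq:reduce} does not decrease. For $\theta\leqslant\sigma\leqslant\eps$ it now equals
\[
3\sigma^2-(4\eps+6x)\sigma+2j',
\]
whose derivative in $\sigma$ is at most $2\eps<L$. Replacing $\sigma$ by $\min\{\sigma,\theta\}$ therefore lowers the integral by at most $L\delta$, and it restores the value of $j+\Sigma$. Thus \eqref{eq:goal} holds for the new data. The new prototype is $(L-\theta,\theta)$, and we take $s_0=L-\theta$. This proves \eqref{eq:claim}.

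Now let $c=\Sigma/y\leqslant k$, and let $\mathbf s'$ be obtained from $\mathbf s$ by adding $c$ to the entry $s_0$. By Proposition \ref{prop:values}, the copula $E=E^-_{L+c,\mathbf s'}$ has $\tau(E)=4(j+\Sigma)-1$. Put $\eta=y-\eps$, so that $(s_0+c)-(k-c)=2c-\eta$. Using $\chi_{k-c}(x)\leqslant x^3$ for the unchanged entries, we get $S(E)\geqslant R(L,j)+\Delta$, where
\[
\Delta=cy(1+\eps-y+c)-2c\eps^2-4c^2\eps-\tfrac83c^3+\tfrac13(2c-\eta)_+^3 .
\]
Let $\Delta_0=(1-3\eps+\theta)cy-3c^2y^2/\theta$, so that $H\leqslant R(L,j)+\Delta_0$. If $\eta\leqslant0$, then $\theta=y$ and $\Delta-\Delta_0=-\eta^3/3\geqslant0$. If $0\leqslant\eta\leqslant\eps$, then $\theta=\eps$ and
\[
\Delta-\Delta_0=c\eta(\eps-\eta)+c^2\Big(7\eta+\frac{3\eta^2}\eps\Big)-\frac{(2c)^3-(2c-\eta)_+^3}3\geqslant0 ,
\]
because the last fraction is at most $4c^2\eta$. Hence $H\leqslant S(E)$, and $S(E)\leqslant\Theta_-(\tau(E))$ by Lemma \ref{lem:proto}.
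\end{proof}

Together with the rearrangement, these comparisons give the exact region.

\begin{theorem}\label{th:tau}
Let $\Theta=\Theta_-$ on $[-1,\tau_*]$ and $\Theta=\Theta_+$ on $[\tau_*,1]$, where $\Theta_\pm$ are given by \eqref{eq:Tm} and \eqref{eq:Tp}. A copula $C$ with $\tau(C)=\tau$ and $\mu_1(C)=\mu$ exists if and only if $-1\leqslant\tau\leqslant1$ and
\[
0\leqslant\mu\leqslant\Theta(\tau).
\]
For every $\tau$ the upper bound is attained by a shuffle of $M$. The function $\Theta$ increases strictly on $[-1,\tau_*]$ and decreases strictly on $[\tau_*,1]$.
\end{theorem}

\begin{proof}
Let $T(\tau)$ be the maximum of $S$ over the copulas with Kendall's tau equal to $\tau$. By Theorem \ref{th:sharp} and the inequality $S\leqslant\mu_1$, it is also the maximum of $\mu_1$ over these copulas. The shuffles of Section 4 show that $T\geqslant\Theta$.

Suppose that $\tau'<\tau\leqslant\tau_*$. Some convex combination of a shuffle attaining $\Theta_-(\tau')$ and of $E_{L_*}$, with positive weight on the latter, has Kendall's tau equal to $\tau$. Since $S$ is affine, \eqref{eq:top} gives $T(\tau)>\Theta_-(\tau')$. On the other hand, Lemma \ref{lem:minus} gives $T(\tau)\leqslant\Theta_-(\tau')$ for some $\tau'\leqslant\tau$, and this $\tau'$ must therefore equal $\tau$. Thus $T=\Theta_-$ on $[-1,\tau_*]$, and this function increases strictly. On $[\tau_*,1]$ we argue in the same way with Lemma \ref{lem:plus}. Lemma \ref{lem:fill} provides all smaller values of $\mu$.
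\end{proof}

Near the two ends the bound takes a simple form.

\begin{corollary}\label{cor:ends}
\begin{enumerate}
\item[(a)] If $\frac1{32}(9+\sqrt{17})\leqslant\tau\leqslant1$, then $\Theta(\tau)=\frac14(1-\tau)\sqrt\tau$.
\item[(b)] As $\tau\to-1$, we have $\Theta(\tau)=\big(1-\frac{\sqrt3}2\big)(1+\tau)+O\big((1+\tau)^2\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $m_0=(1-\sqrt\tau)/2\leqslant(7-\sqrt{17})/16$. In \eqref{eq:Tp} we must have $m=1-L\leqslant m_0$. By \eqref{eq:newton}, the expression to be maximized is at most $m-4m^2+3m^3+m\,m_0(1-m_0)$, with equality at the admissible value $m=m_0$. The derivative of this polynomial decreases on $[0,m_0]$ and equals $1-7m_0+8m_0^2\geqslant0$ at $m_0$. So the maximum is $m_0(1-m_0)(1-2m_0)=\frac14(1-\tau)\sqrt\tau$.

(b) Let $j=(1+\tau)/4$ be small. The prototype in \eqref{eq:Tm} is $(L-r,r)$ with $r(L-r)=j$. Uniformly in $L$, the expression to be maximized is
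\[
Lj-r(2L-1)^2+O(r^2)=\Big(4-3L-\frac1L\Big)j+O(j^2).
\]
The coefficient of $j$ has its maximum $4-2\sqrt3$ at $L=1/\sqrt3$.
\end{proof}

\section{Corners of the boundary}

As $\tau$ approaches $\tau_*$, the extremal shuffles of Section 4 have more and more flipped pieces of equal size. The changes in their number produce corners.

\begin{theorem}\label{th:corners}
For every $\delta>0$, each of the intervals $(\tau_*-\delta,\tau_*)$ and $(\tau_*,\tau_*+\delta)$ contains infinitely many points at which the left derivative of $\Theta$ is strictly smaller than the right derivative. In particular, the region of Theorem \ref{th:tau} is neither convex nor semialgebraic.
\end{theorem}

\begin{proof}
We regard $\Theta$ as a function of $z=(1+\tau)/2$ and fix one side of $z_*=L_*^2$. Upper signs refer to $z>z_*$, where we put $a=1-L$. Lower signs refer to $z<z_*$, where we put $a=L$. In both cases $q=\pm(z-L^2)$.

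The choice $L=\sqrt z$ is admissible, so $\Theta\to\mu_*$ as $z\to z_*$. Hence all maximizers $L$ in \eqref{eq:Tm} or \eqref{eq:Tp} tend to $L_*$, and $q\to0$ and $s\to0$. For $z$ close to $z_*$, the expression to be maximized therefore equals $\Psi(L)=\Phi(L)-\frac13P(a,q)$ near every maximizer.

Suppose that $r>0$ at a maximizer. Then $L$ is interior to the admissible set and $n$ is locally constant. Differentiating $ns+r=a$ and $ns^2+r^2=q$ in $L$ gives
\[
s'=\mp\frac{L-r}{n(s-r)},\qquad r'=\pm\frac{L-s}{s-r}.
\]
By \eqref{eq:dP} we have $\Psi'=\Phi'\pm\big((s+r)L-sr\big)$, and so
\[
\Psi''=\Phi''\pm(s+r)+\frac{(L-s)^2-(L-r)^2/n}{s-r}.
\]
For $z$ close to $z_*$ this is positive, since $s$ is small and $n$ is large. That is impossible at a maximum. Thus $r=0$, which means that $q=wa^2$ and $P=w^2a^3$ for some $w$ in the set $Z=\{0,1,\frac12,\frac13,\dots\}$. These optimal values of $w$ tend to $0$ as $z\to z_*$.

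Near $(z,w)=(z_*,0)$ the equation $z=L^2\pm wa^2$ has a unique smooth solution $L=L(z,w)$ close to $L_*$. Let $\vartheta(z,w)=\Phi(L)-\frac13w^2a^3$. With $L=\sqrt z$ we have
\[
\partial_w\vartheta(z,0)=\mp\frac{a^2\Phi'(L)}{2L},
\]
which is positive on the chosen side of $z_*$. Since $\Phi'(L_*)=0$ and $\Phi''(L_*)=-2\sqrt2$, we also have $\partial_z\partial_w\vartheta(z_*,0)\ne0$. So there are $w_0>0$ and an open interval $\Lambda$ with endpoint $z_*$, on the chosen side, such that for $z\in\Lambda$ the function $\partial_z\vartheta(z,\cdot)$ is strictly monotone on $[0,w_0]$ and
\begin{equation}\label{eq:env}
\Theta=\max\{\vartheta(z,w):w\in Z\cap[0,w_0]\}.
\end{equation}
This is a maximum of smooth functions over a compact set of parameters. Its left and right derivatives are thus the least and the greatest value of $\partial_z\vartheta(z,w)$ over the optimal $w$. Consequently $\Theta$ has a corner of the stated kind wherever the optimal $w$ is not unique.

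Suppose that the optimal $w$ is unique throughout a subinterval of $\Lambda$ with endpoint $z_*$. By compactness it depends continuously on $z$, so it is constant because $Z$ is totally disconnected. As it tends to $0$, it equals $0$. But $\partial_w\vartheta(z,0)>0$, so $w=1/n$ gives a larger value in \eqref{eq:env} for large $n$. This contradiction shows that the corners accumulate at $z_*$.

Finally, a concave function has no corner of this kind, and a semialgebraic function has only finitely many corners.
\end{proof}

\section{Conclusion}

Since $\mu_1\leqslant\mu_\infty$, the bounds \eqref{eq:old} apply to the mean asymmetry. Near the ends of $[-1,1]$ they are of order $(1-|\tau|)^{1/2}$ and $(1-|\rho|)^{1/3}$. Corollary \ref{cor:ends} and Theorem \ref{th:rho} show that the sharp bounds for $\mu_1$ vanish linearly at all four ends.

It was observed in \cite{KKMO} that a value of $\mu_\infty$ close to its maximum forces Spearman's rho to be negative but leaves the sign of Kendall's tau open. A large mean asymmetry determines both signs, and they are opposite.

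\begin{corollary}
The number $\mu_0=\max\{\Theta(0),\Phi(2^{-1/3})\}$ is smaller than $\mu_*$, and every copula with $\mu_1(C)>\mu_0$ satisfies $\rho(C)<0<\tau(C)$.
\end{corollary}

\begin{proof}
If $\tau(C)\leqslant0$, then $\mu_1(C)\leqslant\Theta(0)<\mu_*$ by Theorem \ref{th:tau}, because $\tau_*>0$. If $\rho(C)\geqslant0$, then $\mu_1(C)\leqslant\Phi(2^{-1/3})<\mu_*$ by Theorem \ref{th:rho}, because $2^{-1/3}>L_*$.
\end{proof}

Theorem \ref{th:sharp} is pointwise. For every $p$, it therefore reduces the search for the largest $\mu_p$ at a given Kendall's tau to copulas with $C\geqslant C^t$ above the diagonal. Our later arguments use the linearity of $S$, and we have not determined the regions for $1<p<\infty$.

\end{document}
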